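# Sharp limits on the number of knots in the proportional asymptotics of piecewise exponential models

Claude

*Autonomous unpublished manuscript*

## Abstract

Massa showed that, for fixed knots and $p/n\to\zeta$, the ridge penalized piecewise exponential model is described by a deterministic saddle point problem. We determine how far this description extends when the number $\ell$ of intervals and the ridge parameter $\alpha$ of the log-hazard depend on $n$. We keep uncorrelated Gaussian covariates, deterministic knots and a fixed ridge penalty on the regression coefficients. We assume that follow-up ends at a finite time, reached with positive probability, and that the event density is bounded above and below.

For at most $e^{\sqrt n}$ equal intervals, the fixed-knot formula overestimates the minimum of the objective by an amount of exact order $\min\{1/(n\alpha),\log(1+\ell/n)\}$, up to $O_P(n^{-1/2})$. For equal intervals, the replica symmetric equations fail in exactly two regimes, up to passing to subsequences. The first is $\ell\asymp n$, $\alpha\asymp1/n$. The second is $\ell\gg n$, $\alpha\gtrsim1/\ell$, $\lim n\alpha\log(\ell/n)<1$. We also give necessary and sufficient conditions for unequal intervals, and a corrected surrogate that is valid for all knots and all $\alpha\ge0$.

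## 1 INTRODUCTION

The piecewise exponential model fits a proportional hazards regression with a baseline hazard that is constant between prescribed knots. It becomes flexible as the knots are refined, and with a knot at every event time it leads to Breslow's treatment of the Cox model [2]. For a fixed number $p$ of covariates, asymptotics with shrinking intervals go back to Friedman [3].

Less is known when $p$ is proportional to the sample size $n$. The Cox model has been analysed by the heuristic replica method [4, 5]. It has also been analysed by the Convex Gaussian Min-Max Theorem (CGMT), assuming that certain empirical processes converge [6]. Massa [1] used the CGMT to prove that the optimal value of the ridge penalized piecewise exponential objective converges to a deterministic saddle value, and that the estimator is described by the corresponding replica symmetric (RS) equations. That proof needs the number of knots to stay fixed, and [1] identifies this as the obstacle on the way to the semiparametric model.

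In this manuscript we show that the fixed-knot formulas cannot be extended to all knots, and we locate where they stop being true. Under assumptions (A1)–(A3) below, we prove three results.

1. The error in the optimal value has matching lower and upper bounds, up to $O_P(n^{-1/2})$, in terms of an explicit function of the interval lengths and of $\alpha$. Here no interval may be shorter than $e^{-\sqrt n}$.
2. The RS equations are correct if and only if a second explicit quantity tends to zero.
3. Letting each log-hazard depend on the random number of events in its interval gives a surrogate that is correct for all knots and penalties.

The failure occurs at a natural scale. Independent Gaussian priors of fixed variance on the log-hazards correspond to $\alpha\asymp1/n$, and a grid as fine as Breslow's has $\ell\asymp n$. For such an equispaced grid both conclusions of [1] break down.

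The mechanism is related to the incidental parameter problem [7]. For $\alpha=0$, our correction to the optimal value is the classical bias of the plug-in entropy estimator [8]. Writing RS equations as a convex problem over random variables is an idea we take from work on M-estimators, see [9]. Combining the CGMT with quadratic growth of the auxiliary problem follows [10].

Section 2 introduces the model, Section 3 states the results, and Section 4 proves the first theorem. Section 5 treats equispaced knots and gives an explicit example. Section 6 concludes. The remaining proofs are in the appendices.

## 2 SETTING

We observe $n$ independent copies of $(\mathbf X,T,\Delta)$, where
$$\mathbf X\sim\mathcal N(0,I_p),\qquad Y|\mathbf X\sim f_0(\cdot|\mathbf X^\top\beta_0),\qquad T=\min\{Y,\mathsf C\},\qquad \Delta=\mathbf 1[Y<\mathsf C].$$
The censoring time $\mathsf C$ is independent of $(\mathbf X,Y)$. Put $Z=\mathbf X^\top\beta_0/\|\beta_0\|$ and $\zeta=p/n$.

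- **(A1)** The ratio $\zeta$ stays in a compact subset of $(0,\infty)$. The law of $(Z,T,\Delta)$ and the ridge parameter $\eta>0$ do not depend on $n$.
- **(A2)** $T\le1$ and $P[T=1]>0$.
- **(A3)** $P[\Delta=1,T\in dt]=f(t)\,dt$, with $f$ bounded above and away from zero on $[0,1]$.

Assumptions (A2) and (A3) are additional to those of [1]. They hold for any proportional hazards law whose baseline hazard is bounded above and away from zero, provided that $\mathsf C\le1$ and $P[\mathsf C=1]>0$. Proportional hazards are not assumed otherwise.

The deterministic knots $0=\tau_1<\dots<\tau_{\ell+1}=1$ and the parameter $\alpha\ge0$ may depend on $n$ in any way. Write
$$I_k=(\tau_k,\tau_{k+1}],\quad h_k=|I_k|,\quad \Psi_k(t)=|I_k\cap[0,t]|,\quad \pi_k=\int_{I_k}f,\quad N_k=\sum_{i=1}^n\Delta_i\mathbf 1[T_i\in I_k].$$
With $\Lambda(t|\omega)=\sum_k\Psi_k(t)e^{\omega_k}$, the objective of [1] is
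$$\mathfrak L_n(\omega,\beta)=\frac1n\sum_{i=1}^n\Big\{\Lambda(T_i|\omega)e^{\mathbf X_i^\top\beta}-\Delta_i\mathbf X_i^\top\beta\Big\}-\sum_k\frac{N_k}{n}\omega_k+\frac\eta2\|\beta\|^2+\frac\alpha2\|\omega\|^2 .$$
When $\alpha=0$ we allow $\omega_k=-\infty$ on intervals without events.

Let $(\hat\omega,\hat\beta)$ be the minimizer and $\hat\Lambda_n=\Lambda(\cdot|\hat\omega)$. Put $\hat w_n=\beta_0^\top\hat\beta/\|\beta_0\|$ and $\hat v_n=(\|\hat\beta\|^2-\hat w_n^2)^{1/2}$. With $\chi(x)=x/(1+x)$, let $\hat\kappa_n$ be the positive root of
$$\eta\kappa+\frac1n\sum_{i=1}^n\chi\big(\kappa\hat\Lambda_n(T_i)e^{\mathbf X_i^\top\hat\beta}\big)=\zeta. \tag{1}$$
This is the empirical version of the order parameter $\tau/\phi$ of [1], in the spirit of [5, 11].

Constants $c,C>0$ may change from line to line. They, and all $O_P$ bounds, are uniform in the knots and in $\alpha$.

## 3 TECHNICAL RESULTS

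We first minimize over a single log-hazard.

**Definition 1 (One-interval profile).** For an exposure $s>0$ and an event frequency $x\ge0$, let
$$F(s,x)=\inf_\omega\Big\{se^\omega-x\omega+\frac\alpha2\omega^2\Big\},$$
and let $m(s,x)$ be the optimal value of $se^\omega$. It solves $m+\alpha\log(m/s)=x$, and $m=x$ if $\alpha=0$.

The number $m$ lies between $s$ and $x$. Differentiation gives
$$\frac{\partial m}{\partial x}=\frac m{m+\alpha},\qquad \frac{\partial F}{\partial\log s}=m,\qquad \frac{\partial\log(m/s)}{\partial\log s}=-\frac m{m+\alpha}\in[-1,0]. \tag{2}$$
Hence $m$ is nondecreasing, convex and 1-Lipschitz in $x$, and $F$ is nondecreasing and convex in $\log s$. The case $\alpha=x=0$, where $F=m=0$, is trivial.

Let $Q\sim\mathcal N(0,1)$ be independent of $(Z,T,\Delta)$. Let $L^2$, with norm $\|\cdot\|$, be the space of square integrable functions of these four variables. For $\xi\in L^2$ put
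$$R_\xi(t)=\mathbb E\big[\mathbf 1[T\ge t]e^\xi\big],\qquad s_k(\xi)=\int_{I_k}R_\xi=\mathbb E\big[\Psi_k(T)e^\xi\big].$$

**Definition 2 (Surrogates).** Given $x_1,\dots,x_\ell$, let $\mathcal G(\xi)=\sum_k\mathbb E F(s_k(\xi),x_k)-\mathbb E[\Delta\xi]$ and
$$\mathcal V=\min\Big\{\mathcal G(\xi)+\frac\eta2(w^2+v^2):\ \|\xi-wZ-vQ\|\le v\sqrt\zeta\Big\}. \tag{3}$$
The *fixed-knot surrogate*, marked by $\star$, has $x_k=\pi_k$. The *count surrogate*, marked by $\sharp$, has $nx_k\sim\mathrm{Binomial}(n,\pi_k)$.

Both problems are deterministic. The first is the saddle point problem of [1], evaluated at the current knots and penalty. Indeed, with $g(y)=\Lambda(T|\omega)e^y-\Delta y$ and $\mathcal M_g$ its Moreau envelope,
$$\inf_{\tau>0}\Big\{\mathbb E\mathcal M_g(wZ+vQ,\tau/\phi)+\frac{\phi\tau}2\Big\}=\inf_{\xi\in L^2}\big\{\mathbb Eg(\xi)+\phi\|\xi-wZ-vQ\|\big\}.$$
Thus the variable $\phi$ of [1] is the Lagrange multiplier of the constraint in (3), and minimizing over $\omega$ produces $F$. In the count surrogate, $\omega_k$ is chosen after seeing the number of events in $I_k$.

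**Proposition 1 (SOLUTION OF THE SURROGATES).** *Assume (A1)–(A3). Each surrogate has a unique minimizer $(w,v,\xi)$. Define*
$$\lambda=\frac{\mathbb E\,m(s_k(\xi),x_k)}{s_k(\xi)}\ \text{ on }I_k,\qquad \Lambda(t)=\int_0^t\lambda,\qquad \psi=\Delta-\Lambda(T)e^\xi. \tag{4}$$
*There is $\kappa>0$ such that $\xi=wZ+vQ+\kappa\psi$ and*
$$\eta w=\mathbb E[Z\psi],\qquad \eta v=\mathbb E[Q\psi]+\sqrt\zeta\|\psi\|,\qquad \kappa\|\psi\|=v\sqrt\zeta, \tag{5}$$
$$\eta\kappa+\mathbb E\chi\big(\kappa\Lambda(T)e^\xi\big)=\zeta. \tag{6}$$
*The quantities $v,\kappa,\|\psi\|,R_\xi(t),\lambda(t)$ lie in $[c,C]$. Also $|w|\le C$, and each moment of $\xi$, $e^\xi$ and $\psi$ is bounded. For $\eta\ge1$, the bounds on $R_\xi$, on $\lambda$, on the moments of $e^\xi$ and on $\eta\|\xi\|$ can be taken independent of $\eta$.*

For $x_k=\pi_k$, equations (4)–(6) are the RS equations. The count surrogate changes only the equation for the hazard.

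Our criteria use the functions
$$d(u,a)=\min\Big\{\frac1a,\ \log\Big(1+\frac1u\Big)\Big\},$$
$$q(u,a)=\frac{a}{(1+u)(a+u)}\bigg\{\frac u{a+u}+\Big(1-a\log\Big(1+\frac1u\Big)\Big)_+\bigg\}.$$
Put $d_k=d(nh_k,n\alpha)$ and
$$D_n=\sum_kh_kd_k,\qquad B_n=\sum_kh_k\,q(nh_k,n\alpha).$$
These numbers depend only on $n$, $\alpha$ and the knots.

**Theorem 1 (A SURROGATE FOR ALL KNOTS).** *Assume (A1)–(A3). For all deterministic knots and all $\alpha\ge0$,*
$$\min\mathfrak L_n=\mathcal V_\sharp+O_P\Big(n^{-1/2}\big(1+\textstyle\sum_kh_kd_k^2\big)^{1/2}\Big),$$
$$|\hat w_n-w_\sharp|+|\hat v_n-v_\sharp|+|\hat\kappa_n-\kappa_\sharp|+\|\hat\Lambda_n-\Lambda_\sharp\|_\infty=O_P(n^{-1/4}).$$

The next two theorems say how far the two theorems of [1] extend.

**Theorem 2 (ERROR OF THE FIXED-KNOT VALUE).** *Under (A1)–(A3), $cD_n\le\mathcal V_\star-\mathcal V_\sharp\le CD_n$. If also $\min_kh_k\ge e^{-\sqrt n}$, then*
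$$cD_n-O_P(n^{-1/2})\ \le\ \mathcal V_\star-\min\mathfrak L_n\ \le\ CD_n+O_P(n^{-1/2}).$$
*In that case the error tends to zero in probability if and only if $D_n\to0$. It is $O_P(n^{-1/2})$ if and only if $D_n=O(n^{-1/2})$.*

**Theorem 3 (RANGE OF VALIDITY OF THE RS EQUATIONS).** *Under (A1)–(A3), the following are equivalent.*

1. *$B_n\to0$.*
2. *$\|\hat\Lambda_n-\Lambda_\star\|_\infty\to0$ in probability.*
3. *$|\hat w_n-w_\star|+|\hat v_n-v_\star|+|\hat\kappa_n-\kappa_\star|\to0$ in probability.*

*If $\liminf B_n>0$, both errors exceed a positive constant with probability tending to one.*

The failure can be seen in $\hat\beta$ alone.

**Corollary 1 (THE OVERLAP IS MISPREDICTED).** *Assume (A1)–(A3), $\liminf B_n>0$, and $\mathbb E[Z\mathbf 1[T\ge t]]<0$ for $0<t\le1$. The last condition holds under proportional hazards. For every sufficiently large fixed $\eta$ there is $\delta>0$ such that $P[\hat w_n\ge w_\star+\delta]\to1$.*

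Proposition 1 is proved in Appendix A. Theorems 2 and 3 and Corollary 1 are proved in Appendix C.

## 4 PROOF OF THEOREM 1

We evaluate the solution of the count surrogate on the sample and show that it almost solves the auxiliary problem of the CGMT. This avoids any uniform convergence in $\omega$.

**Theorem 4 (CONVEX GAUSSIAN MIN-MAX THEOREM [12]).** *Let $\mathcal S\subset\mathbb R^r\times\mathbb R^{r'}$ and $\mathcal U\subset\mathbb R^n$ be compact, and let $A$ be continuous on $\mathcal S\times\mathcal U$. Let $\mathbf G,\mathbf Q,\mathbf H$ have independent standard normal entries. Put*
$$\Phi=\min_{(x,x')\in\mathcal S}\max_{z\in\mathcal U}\{z^\top\mathbf Gx+A\},\qquad \Phi^a=\min_{(x,x')\in\mathcal S}\max_{z\in\mathcal U}\{\|x\|\mathbf Q^\top z+\|z\|\mathbf H^\top x+A\}.$$
*Then $P[\Phi<t]\le2P[\Phi^a\le t]$. If the sets are convex and $A$ is convex-concave, also $P[\Phi>t]\le2P[\Phi^a\ge t]$.*

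The usual statement has no variable $x'$. This version follows by applying it to $(x,\epsilon x')$ and letting $\epsilon\to0$.

### 4.1 The auxiliary problem

On $\mathbb R^n$ use $\langle\mathbf y,\mathbf z\rangle_n=\mathbf y^\top\mathbf z/n$ and its norm $\|\cdot\|_n$. Define
$$\hat R_{\mathbf y}(t)=\frac1n\sum_i\mathbf 1[T_i\ge t]e^{y_i},\qquad \hat s_k(\mathbf y)=\int_{I_k}\hat R_{\mathbf y},$$
$$\mathcal G_n(\mathbf y)=\sum_kF(\hat s_k(\mathbf y),N_k/n)-\langle\boldsymbol\Delta,\mathbf y\rangle_n,\qquad J_n(w,v,\mathbf y)=\mathcal G_n(\mathbf y)+\frac\eta2(w^2+v^2).$$
Let $\hat\lambda_{\mathbf y}=m(\hat s_k(\mathbf y),N_k/n)/\hat s_k(\mathbf y)$ on $I_k$, and let $\hat\Lambda_{\mathbf y}$ be its integral.

We work on the event that at least $cn$ subjects have $T_i=1$, whose probability tends to one. Each $\log\hat s_k$ is convex, so $\mathcal G_n$ is convex by (2). Its gradient for $\langle\cdot,\cdot\rangle_n$ has entries $\hat\Lambda_{\mathbf y}(T_i)e^{y_i}-\Delta_i$.

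With $\mathbb X$ the design matrix, $\min_\omega\mathfrak L_n=\mathcal G_n(\mathbb X\beta)+\eta\|\beta\|^2/2$. Since $m\le s+x$, we have $\hat\Lambda_{\mathbf 0}(1)\le C$, and so
$$\frac\eta2\|\hat\beta\|^2\le\mathcal G_n(\mathbf 0)-\mathcal G_n(\mathbb X\hat\beta)\le C\|\mathbb X\hat\beta\|_n .$$
With probability tending to one, $\|\mathbb X\|_{\rm op}\le C\sqrt n$. Then $(\hat w_n,\hat v_n,\mathbb X\hat\beta)$ lies in
$$\mathcal S_0=\{|w|\le K,\ 0\le v\le K,\ \|\mathbf y\|_n\le K\}$$
for a large constant $K$.

Condition on all $(Z_i,T_i,\Delta_i)$. Then $\mathbb X\beta=w\mathbf Z+\mathbf G\beta_\perp$, where $\mathbf G$ is an $n\times(p-1)$ standard Gaussian matrix and $v=\|\beta_\perp\|$. For compact $\mathcal S\subset\mathcal S_0$, let $\Phi(\mathcal S)$ be the minimum of $J_n$ on $\mathcal S$ subject to $\mathbf y=w\mathbf Z+\mathbf G\beta_\perp$.

Enforce this constraint with a multiplier in a ball of radius $L$. The auxiliary objective in Theorem 4 is then
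$$J_n+L\big(\|\mathbf y-w\mathbf Z-v\mathbf Q\|+\mathbf H^\top\beta_\perp\big)_+ .$$
Minimize over the direction of $\beta_\perp$ and let $L\to\infty$. By compactness, both penalized minima increase to the constrained ones. Theorem 4 therefore compares $\Phi(\mathcal S)$ with
$$\Phi^a(\mathcal S)=\min\big\{J_n:\ (w,v,\mathbf y)\in\mathcal S,\ \|\mathbf y-w\mathbf Z-v\mathbf Q\|_n\le\rho v\big\},\qquad \rho=\|\mathbf H\|/\sqrt n. \tag{7}$$
The first inequality holds for every $\mathcal S$. The second holds for $\mathcal S_0$, where the problem is convex in $(w,\beta_\perp,\mathbf y)$.

### 4.2 An almost stationary point

For the rest of this section, $w,v,\kappa,\xi,\psi,\Lambda$ and $s_k=s_k(\xi)$ refer to the count surrogate. Evaluate $\xi$ and $\psi$ at $(Z_i,T_i,\Delta_i,Q_i)$ to get vectors $\boldsymbol\xi,\boldsymbol\psi$ with i.i.d. entries. Set
$$\tilde\kappa=\rho v/\|\boldsymbol\psi\|_n,\qquad \tilde{\mathbf y}=w\mathbf Z+v\mathbf Q+\tilde\kappa\boldsymbol\psi .$$
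The point $(w,v,\tilde{\mathbf y})$ satisfies the constraint in (7) with equality. For large $K$ it lies in $\mathcal S_0$ with probability tending to one.

We have $\rho=\sqrt\zeta+O_P(n^{-1/2})$. By Proposition 1 and Chebyshev's inequality, the empirical versions of (5) hold up to $O_P(n^{-1/2})$. In particular $\tilde\kappa-\kappa=O_P(n^{-1/2})$. Since $\psi_i\le1$, both $\tilde y_i$ and $\xi_i$ are at most $wZ_i+vQ_i+\max(\kappa,\tilde\kappa)$. The mean value theorem gives
$$\|\tilde{\mathbf y}-\boldsymbol\xi\|_n+\|e^{\tilde{\mathbf y}}-e^{\boldsymbol\xi}\|_n=O_P(n^{-1/2}).$$

Symmetrization and Doob's inequality, after ordering the $T_i$, give $\mathbb E\|\hat R_{\boldsymbol\xi}-R_\xi\|_\infty\le Cn^{-1/2}$. Since $R_\xi\ge c$,
$$\max_k\big|\log(\hat s_k(\tilde{\mathbf y})/s_k)\big|=O_P(n^{-1/2}). \tag{8}$$
Thus the exposures concentrate however short the intervals are.

The counts need not concentrate, but we only need sums over intervals. Multinomial counts are negatively associated, and so are nondecreasing functions of the individual counts [13]. Centred negatively associated variables $Y_k$ satisfy [14]
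$$P\Big[\max_j\Big|\sum_{k\le j}Y_k\Big|>t\Big]\le Ct^{-2}\sum_k\operatorname{Var}Y_k .$$
Apply this to the centred variables $(h_k/s_k)\,m(s_k,N_k/n)$, whose variances are at most $C\pi_k/n$ by (2). Together with (2) and (8), it gives
$$\|\hat\Lambda_{\tilde{\mathbf y}}-\Lambda\|_\infty=O_P(n^{-1/2}),\qquad \|\nabla\mathcal G_n(\tilde{\mathbf y})+\boldsymbol\psi\|_n=O_P(n^{-1/2}). \tag{9}$$
By (2), (8) and $m\le s+x$, we also have $J_n(w,v,\tilde{\mathbf y})=V_n+O_P(n^{-1/2})$, where
$$V_n=\sum_kF(s_k,N_k/n)-\mathbb E[\Delta\xi]+\frac\eta2(w^2+v^2).$$

### 4.3 The optimal value

Lemma 1 in Appendix A now applies with $\epsilon=O_P(n^{-1/2})$. Uniformly over the feasible points $(w',v',\mathbf y)$ of (7) in $\mathcal S_0$, it gives
$$J_n(w',v',\mathbf y)\ge V_n+c\big(|w'-w|+|v'-v|+\|\mathbf y-\tilde{\mathbf y}\|_n\big)^2-O_P(n^{-1/2}). \tag{10}$$
Hence $\Phi^a(\mathcal S_0)=V_n+O_P(n^{-1/2})$. Since $V_n$ depends only on the conditioning variables, Theorem 4 yields $\min\mathfrak L_n=V_n+O_P(n^{-1/2})$.

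We have $\mathbb EV_n=\mathcal V_\sharp$. The Efron–Stein inequality, with one subject deleted, and (13) in Appendix B give $\operatorname{Var}V_n\le Cn^{-1}\sum_k\pi_k(1+d_k^2)$. This proves the first assertion.

### 4.4 The minimizer

Fix $t>0$ and consider the feasible points of (7) in $\mathcal S_0$ with $J_n\le V_n+tn^{-1/2}$. Write $\epsilon_n$ for nonnegative quantities that are $O_P(n^{-1/4})$ uniformly over these points. By (10),
$$|w'-w|+|v'-v|+\|\mathbf y-\tilde{\mathbf y}\|_n\le\epsilon_n .$$

This distance alone does not control $e^{\mathbf y}$ from above, so we use the objective once more. Put $l_k=\log(\hat s_k(\mathbf y)/\hat s_k(\tilde{\mathbf y}))$ and $m_k=m(\hat s_k(\tilde{\mathbf y}),N_k/n)$. Convexity of the exponential gives
$$\hat R_{\mathbf y}\ge\hat R_{\tilde{\mathbf y}}-\|e^{\tilde{\mathbf y}}\|_n\|\mathbf y-\tilde{\mathbf y}\|_n,$$
so $l_k\ge-\epsilon_n$ for all $k$. Convexity of $F$ in $\log s$ and the bound on $J_n$ give
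$$\sum_km_kl_k\le\sum_k\big\{F(\hat s_k(\mathbf y),N_k/n)-F(\hat s_k(\tilde{\mathbf y}),N_k/n)\big\}\le\epsilon_n .$$
As $\sum_km_k=O_P(1)$, it follows that $\sum_km_k|l_k|\le\epsilon_n$. By (2), on $I_k$ the hazard $\hat\lambda_{\mathbf y}$ lies between $\hat\lambda_{\tilde{\mathbf y}}$ and $e^{-l_k}\hat\lambda_{\tilde{\mathbf y}}$. Thus $\int|\hat\lambda_{\mathbf y}-\hat\lambda_{\tilde{\mathbf y}}|\le\epsilon_n$, and (9) gives $\|\hat\Lambda_{\mathbf y}-\Lambda\|_\infty\le\epsilon_n$.

Let $\kappa_{\mathbf y}$ solve (1) with $(\hat\Lambda_{\mathbf y},\mathbf y)$ in place of $(\hat\Lambda_n,\mathbb X\hat\beta)$. For $L,L'\ge0$,
$$|\chi(\kappa L'e^{y})-\chi(\kappa Le^{\xi})|\le|y-\xi|+\kappa e^\xi|L'-L|. \tag{11}$$
By (6), the left side of the equation for $\kappa_{\mathbf y}$, evaluated at $\kappa$, is therefore within $\epsilon_n$ of $\zeta$. Its slope is at least $\eta$, so $|\kappa_{\mathbf y}-\kappa|\le\epsilon_n$.

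Finally, let $\mathcal S$ be the compact subset of $\mathcal S_0$ on which
$$|w'-w|+|v'-v|+|\kappa_{\mathbf y}-\kappa|+\|\hat\Lambda_{\mathbf y}-\Lambda\|_\infty\ge t'n^{-1/4}.$$
It depends only on the conditioning variables. Given $\delta>0$, choose $t$ so that $P[\min\mathfrak L_n\ge V_n+tn^{-1/2}]\le\delta$ for large $n$. Then choose $t'$ so that $P[\Phi^a(\mathcal S)\le V_n+tn^{-1/2}]\le\delta$ for large $n$. By Theorem 4, the true minimizer lies in $\mathcal S$ with probability at most $3\delta+o(1)$. ∎

## 5 EQUISPACED KNOTS

### 5.1 The phase diagram

The inequality $1/(1+u)\le\log(1+1/u)$ gives $q\le2d$. With Jensen's inequality, this shows that for any knots
$$\frac{B_n}2\le D_n\le\min\Big\{\frac1{n\alpha},\ \log\Big(1+\frac\ell n\Big)\Big\}.$$
So the RS equations hold whenever $\ell=o(n)$, wherever the knots are placed. The second inequality is an equality for equispaced knots.

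Now take $h_k=1/\ell$ with $\ell\le e^{\sqrt n}$, so that $B_n=q(n/\ell,n\alpha)$. Pass to a subsequence along which $\ell/n$, $n\alpha$, $\alpha\ell$ and $n\alpha\log(1+\ell/n)$ converge in $[0,\infty]$. Call the last limit $b$. Theorems 2 and 3 give the following exhaustive list.

| Regime | Fixed-knot value | RS equations |
|---|---|---|
| $\ell/n\to0$ or $n\alpha\to\infty$ | correct | correct |
| $\lim\ell/n>0$, $\alpha\ell\to0$ | wrong | correct |
| $\ell\asymp n$, $\alpha\asymp1/n$ | wrong | wrong |
| $\ell/n\to\infty$, $\lim\alpha\ell>0$, $b<1$ | wrong | wrong |
| $\ell/n\to\infty$, $n\alpha=O(1)$, $b\ge1$ | wrong | correct |

On a fine grid, as $\alpha$ increases, the RS equations are first correct, then wrong, then correct again.

When $\alpha=0$, we have $F(s,x)=x-x\log(x/s)$. The two surrogates then have the same minimizer, and
$$\mathcal V_\star-\mathcal V_\sharp=\frac1n\sum_k\mathbb E\Big[N_k\log\frac{N_k}{n\pi_k}\Big].$$

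### 5.2 An explicit example

**Corollary 2 (TRANSITION AT $b=1$).** *Assume (A1)–(A3) and $\eta\ge1$. Take equispaced knots with $\ell/n\to\infty$, $\alpha\ell\to\infty$ and $n\alpha\log(\ell/n)\to b$. Uniformly in $t\in[0,1]$,*
$$\Lambda_\star(t)=t+o(1),\qquad \hat\Lambda_n(t)=t-(1-b)_+\log P[Y>t]+O(1/\eta)+o_P(1).$$

*Proof.* We use the notation of Appendix B. Here $u\to0$ and $a/u\to\infty$. By (12), both $M(0)/S$ and $M(\mu)/S$ tend to one, so $\lambda_\star\to1$ uniformly. By (14), uniformly in $k$,
$$\lambda_\sharp=1+(1-b)_+\frac{\pi_k}{s_k(\xi_\sharp)}+o(1)\quad\text{on }I_k .$$
Proposition 1 gives $R_{\xi_\sharp}(t)=P[T\ge t]+O(1/\eta)$. The mesh tends to zero, and $f(t)/P[T\ge t]$ is the marginal hazard of $Y$. Integrate and apply Theorem 1. ∎

For instance, take $\ell=n^2$, $\alpha=n^{-3/2}$, and $Y$ standard exponential and independent of $\mathbf X$. The model is well specified, and the penalty shrinks $\omega$ toward its true value. The RS equations predict the true cumulative hazard $t$. The estimator instead gives $2t+O(1/\eta)+o_P(1)$. The reason is that the penalty holds the empty intervals at hazard one, while each interval containing an event contributes a full Breslow jump.

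## 6 CONCLUSION

Under (A1)–(A3), the two conclusions of [1] have different ranges of validity. If no interval is shorter than $e^{-\sqrt n}$, the formula for the optimal value holds exactly when $D_n\to0$. The RS equations hold exactly when $B_n\to0$. Beyond these limits the exposures still concentrate, but the event counts do not, and averaging the hazard equation over the counts restores a correct theory.

Our results do not cover data dependent knots, difference penalties, or $\eta\to0$. We do not claim that the rate $n^{-1/4}$ in Theorem 1 is optimal.

## A PROPERTIES OF THE SURROGATES

*Proof of Proposition 1.*

**Existence.** Set $\mathcal G=+\infty$ if some $s_k$ is infinite. Hölder's inequality and (2) show that $\mathcal G$ is convex, and Fatou's lemma shows that it is lower semicontinuous. Define $\Lambda_\xi$ from $\xi$ by (4). If $e^\xi\in L^2$, Jensen's inequality and (2) show that $\Lambda_\xi(T)e^\xi-\Delta$ is a subgradient of $\mathcal G$ at $\xi$.

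At $\xi=0$ this subgradient is bounded, by (A2) and $m\le s+x$. Feasible points satisfy $\|\xi\|\le C(|w|+v)$. Thus any feasible point that does at least as well as the origin has
$$|w|+v+\|\xi\|\le C/\eta .$$
A minimizer exists by weak compactness. By Jensen's inequality on $\{T=1\}$, it satisfies $R_\xi(t)\ge R_\xi(1)\ge c$. Hence $0<\lambda\le1+\pi_k/s_k\le C$ on $I_k$.

**Equations.** Since $F$ is concave in $s$, the minimizer also solves (3) with $\mathcal G$ replaced by
$$\mathcal G^\Lambda(y)=\mathbb E[\Lambda(T)e^y-\Delta y].$$
The point $(0,1,Q)$ is strictly feasible, so there is a Lagrange multiplier $\phi\ge0$. For some subgradient $\nu$ of the norm at $\xi-wZ-vQ$, stationarity gives
$$\psi=\phi\nu,\qquad \eta w=\mathbb E[Z\psi],\qquad \eta v=\mathbb E[Q\psi]+\phi\sqrt\zeta .$$
On $\{T=1\}$ we have $\psi<0$ almost surely. So $\phi>0$ and the constraint is active. If $v=0$, then $\xi=wZ$ and $\mathbb E[Q\psi]=0$, contradicting the last equation. Hence $v>0$, $\phi=\|\psi\|$, and $\xi=wZ+vQ+\kappa\psi$ with $\kappa=v\sqrt\zeta/\phi$. This proves (5).

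Implicit differentiation gives $\partial_Q\psi=-(v/\kappa)\chi(\kappa\Lambda(T)e^\xi)$. Gaussian integration by parts then yields (6).

**Uniqueness.** Strict convexity determines $(w,v)$. The optimal $\xi$ then form a convex subset of a sphere, which is a single point.

**Bounds.** By (6), $\kappa\le\zeta/\eta$, so $\xi\le wZ+vQ+\zeta/\eta$. This bounds $R_\xi$ and the moments of $e^\xi$, $\psi$ and $\xi$. Jensen's inequality gives $\lambda\ge\min\{1,\pi_k/s_k\}\ge c$. All these bounds are uniform in $\eta\ge1$.

Finally, $\|\psi\|\ge\Lambda(1)R_\xi(1)\ge c$. Equation (6) and $\chi(x)\le x$ give $\kappa\ge c$, and then (5) gives $v\ge c$. ∎

**Lemma 1 (QUADRATIC GROWTH).** *In a Hilbert space, let $\|Z\|,\|Q\|\le2$ and $\|\psi\|\ge1/K$. Let $0<\rho\le K$, $v\ge0$ and $\xi=wZ+vQ+\rho v\psi/\|\psi\|$. Let $\mathcal G$ be convex with a subgradient $\sigma$ at $\xi$. Put $J=\mathcal G+\eta(w^2+v^2)/2$ and*
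$$\epsilon=\|\sigma+\psi\|+|\eta w-\langle Z,\psi\rangle|+\big|\eta v-\langle Q,\psi\rangle-\rho\|\psi\|\big| .$$
*Suppose $\|y-w'Z-v'Q\|\le\rho v'$ and $v'\le K$, and put $r=|w'-w|+|v'-v|+\|y-\xi\|$. Then*
$$J(w',v',y)-J(w,v,\xi)\ge cr^2-\epsilon r,$$
*where $c>0$ depends only on $K$ and $\eta$.*

*Proof.* Put $\nu=\psi/\|\psi\|$ and write $y=w'Z+v'(Q+\rho\nu)+z$. The constraint reads $\|z\|^2\le-2\rho v'\langle\nu,z\rangle$. Hence $-\langle\psi,z\rangle\ge\|z\|^2/(2K^3)$. Also
$$y-\xi=(w'-w)Z+(v'-v)(Q+\rho\nu)+z .$$
The subgradient inequality bounds the difference of the values of $J$ from below by
$$\frac\eta2\big\{(w'-w)^2+(v'-v)^2\big\}+\frac{\|z\|^2}{2K^3}-\epsilon r .$$
The first two terms add up to at least $cr^2$. ∎

## B ESTIMATES FOR ONE INTERVAL

Fix an interval and drop its index. Put $u=nh$, $a=n\alpha$, $\mu=n\pi$, $S=ns$ and $d=d(u,a)$, and let $N\sim\mathrm{Binomial}(n,\pi)$. We assume
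$$cu\le\mu,S\le Cu,\qquad \pi\le1-c .$$
These bounds hold at both surrogate solutions, by (A2), (A3) and Proposition 1.

Let $M(y)=n\,m(s,y/n)$ and $\omega(y)=\log(M(y)/S)$. Then $M+a\omega=y$, and $M$ lies between $y$ and $S$. Therefore
$$|\omega(y)|\le\min\Big\{\Big|\log\frac yS\Big|,\frac{|y-S|}a\Big\},\qquad \omega'=\frac1{M+a},\qquad \frac{\rm d}{{\rm d}y}\,nF(s,y/n)=-\omega(y). \tag{12}$$

**Lemma 2 (JENSEN GAP OF THE VALUE).** *The gap $\gamma=F(s,\pi)-\mathbb EF(s,N/n)$ satisfies $chd\le\gamma\le Chd$. Moreover, for $N'\sim\mathrm{Binomial}(n-1,\pi)$,*
$$n^2\,\mathbb E\big[\{F(s,(N'+1)/n)-F(s,N'/n)\}^2\big]\le C(1+d^2). \tag{13}$$

*Proof.* By (12) and $\mathbb EN=\mu$,
$$n\gamma=\mathbb E\int_\mu^N\omega(y)\,{\rm d}y=\mathbb E\int_\mu^N\{\omega(y)-\omega(\mu)\}\,{\rm d}y=\mathbb E\int_\mu^N\frac{N-y}{M(y)+a}\,{\rm d}y .$$

**Upper bound.** The last expression is at most $\mu/(2a)$. It remains to bound $n\gamma$ by $Cu\log(1+1/u)$. If $u\ge1$, use $1/M\le1/y+1/S$ to get
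$$n\gamma\le\mathbb E[N\log(N/\mu)]+\frac\mu{2S}\le C.$$
If $u<1$, use the first expression and $\int_0^N|\log y|\,{\rm d}y\le N^2$ to get
$$n\gamma\le Cu+\mathbb EN^2+\mu|\log S|.$$
Both bounds are at most $Cu\log(1+1/u)$ in their ranges.

**Lower bound.** Between $\mu$ and $N$ we have $M\le N+\mu+S$. The Cauchy–Schwarz inequality and $\mathbb E(N-\mu)^3\le\operatorname{Var}N$ give
$$n\gamma\ge\frac12\,\mathbb E\frac{(N-\mu)^2}{N+\mu+S+a}\ge\frac{\operatorname{Var}N}{2(1+2\mu+S+a)}\ge cu\min\{1,d\}.$$
This suffices unless $d$ exceeds a large constant. In that case $u$ is small, $\mu<1/2$ and $P[N\ge1]\ge cu$. The second expression then gives $n\gamma\ge cu\{\omega(1/2)-\omega(\mu)\}$. Here $|\omega(\mu)|\le C$, while $Se^{\omega(1/2)}+a\,\omega(1/2)=1/2$ forces
$$\omega(1/2)\ge\min\Big\{\log\frac1{4S},\frac1{4a}\Big\}\ge\frac d4-C .$$

**Increments.** The left side of (13) is at most $\mathbb E\int_{N'}^{N'+1}\omega^2$. If $u<1$, the two bounds in (12) show that this is at most $Cd^2$. If $u\ge1$, use
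$$\omega(y)^2\le C\big(\sqrt{y/S}+\sqrt{S/y}\big),\qquad \mathbb E[N'+1]\le Cu,\qquad \mathbb E[(N'+1)^{-1}]\le1/\mu$$
to bound it by $C$. ∎

**Lemma 3 (JENSEN GAP OF THE HAZARD).** *Let $j=\{\mathbb EM(N)-M(\mu)\}/u$. Then $0\le j\le C$. Along any sequence of parameters as above with $n\to\infty$, we have $j\to0$ if and only if $q(u,a)\to0$. If $u\to0$ and $a\log(1/u)\to b\in[0,\infty]$, then*
$$\mathbb EM(N)=M(0)+\mu\{(1-b)_++o(1)\}. \tag{14}$$

*Proof.* The function $M$ is nondecreasing, convex and 1-Lipschitz, so $0\le j\le\mu/u$.

For (14), note that $\mathbb E[N\mathbf 1[N\ge2]]=O(u^2)$ and $M(0)\le S$. Thus $\mathbb EM(N)=M(0)+\mu M(1)+O(u^2)$. Now $S\le M(1)\le1$ and
$$M(1)+a\log(M(1)/S)=1 .$$
A positive limit point of $M(1)$ must therefore equal $1-b$. If zero is a limit point, then $1-M(1)\le a\log(1/S)$ gives $b\ge1$. Hence $M(1)\to(1-b)_+$.

For the equivalence we pass to subsequences, and assume that $u$, $a$, $a/u$, $\mu/u$, $S/u$ and $a\log(1+1/u)$ converge in $[0,\infty]$.

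*Case $u\to\infty$.* Here $j\le\sqrt\mu/u\to0$ and $q\to0$.

*Case $0<\lim u<\infty$.* Now $N$ converges to a nondegenerate Poisson variable, with bounded second moments. If $a\to0$, then $M$ tends to the identity. If $a\to\infty$, it tends to a constant. In both cases $j,q\to0$. Otherwise $M$ has a strictly convex limit, and both $j$ and $q$ have positive limits.

*Case $u\to0$.* By (14),
$$j=\frac\mu u\{(1-b)_+-\theta\}+o(1),\qquad \theta=\frac1\mu\int_0^\mu\frac{M}{M+a}\,{\rm d}y .$$
In this integral $\min(y,S)\le M(y)\le Cu$.

- If $a/u\to0$, then $b=0$ and $\theta\to1$, so $j,q\to0$.
- If $0<\lim a/u<\infty$, then $b=0$ and $\limsup\theta<1$, so both stay away from zero.
- If $a/u\to\infty$, then $\theta\to0$ and $q\to(1-b)_+$, so both vanish exactly when $b\ge1$. ∎

## C COMPARISON OF THE TWO SURROGATES

### C.1 Proof of Theorem 2

Evaluate each surrogate at the minimizer of the other. This gives
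$$(\mathcal G_\star-\mathcal G_\sharp)(\xi_\star)\le\mathcal V_\star-\mathcal V_\sharp\le(\mathcal G_\star-\mathcal G_\sharp)(\xi_\sharp).$$
By Lemma 2, both outer terms lie in $[cD_n,CD_n]$.

If $h_k\ge e^{-\sqrt n}$, then $d_k\le2\sqrt n$. Theorem 1 then gives
$$|\min\mathfrak L_n-\mathcal V_\sharp|\le U_n\big(n^{-1/2}+n^{-1/4}D_n^{1/2}\big),\qquad U_n=O_P(1).$$
Since $U_nn^{-1/4}D_n^{1/2}\le cD_n/2+U_n^2/(2c\sqrt n)$, the theorem follows. ∎

### C.2 Proof of Theorem 3

Write $s_k^\star=s_k(\xi_\star)$ and $s_k^\sharp=s_k(\xi_\sharp)$. Define the intermediate hazard $\bar\lambda=\mathbb E\,m(s_k^\star,N_k/n)/s_k^\star$ on $I_k$, with integral $\bar\Lambda$. By Jensen's inequality $\lambda_\star\le\bar\lambda\le C$. Put
$$\Gamma=\bar\Lambda(1)-\Lambda_\star(1)=\|\bar\Lambda-\Lambda_\star\|_\infty,\qquad \delta=|w_\sharp-w_\star|+|v_\sharp-v_\star|+|\kappa_\sharp-\kappa_\star| .$$

Up to constant factors, $\Gamma$ equals $\sum_kh_kj_k$, with $j_k$ as in Lemma 3. That lemma implies that for each $\epsilon>0$ there is $\epsilon'>0$ such that, for large $n$, if one of $j$ and $q$ is below $\epsilon'$ then the other is below $\epsilon$. Both are bounded and $\sum_kh_k=1$. So along any subsequence, $\Gamma\to0$ if and only if $B_n\to0$.

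By Theorem 1, it now suffices to prove
$$\delta\le C\|\Lambda_\sharp-\Lambda_\star\|_\infty,\qquad \|\Lambda_\sharp-\Lambda_\star\|_\infty\le C\Gamma,\qquad \Gamma\le C\delta .$$
Put $r=|w_\sharp-w_\star|+|v_\sharp-v_\star|+\|\xi_\sharp-\xi_\star\|$.

**First inequality.** By Appendix A, the $\sharp$ solution minimizes (3) with $\mathcal G^{\Lambda_\sharp}$ in place of $\mathcal G$. At $\xi_\star$ this function has the subgradient $-\psi_\star+(\Lambda_\sharp-\Lambda_\star)(T)e^{\xi_\star}$. Lemma 1 at the $\star$ solution gives $r\le C\|\Lambda_\sharp-\Lambda_\star\|_\infty$. Equations (6) and (11) give the same bound for $|\kappa_\sharp-\kappa_\star|$.

**Second inequality.** At $\xi_\star$, the function $\mathcal G_\sharp$ has the subgradient $-\psi_\star+(\bar\Lambda-\Lambda_\star)(T)e^{\xi_\star}$. Lemma 1 gives $r\le C\Gamma$. Therefore
$$\|R_{\xi_\sharp}-R_{\xi_\star}\|_\infty\le\|e^{\xi_\sharp}+e^{\xi_\star}\|\,r\le C\Gamma .$$
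By (2), $|\lambda_\sharp-\bar\lambda|\le C\Gamma$, and the inequality follows.

**Third inequality.** We use monotonicity of the RS equations in the hazard. For $\vartheta=(w,v,\kappa)$ and $L\ge0$, let $\xi(\vartheta,L)$ solve
$$\xi=wZ+vQ+\kappa(\Delta-Le^\xi),$$
and put $\bar\chi(\vartheta,L)=\chi(\kappa Le^{\xi(\vartheta,L)})$. Implicit differentiation gives
$$\frac{\partial\xi}{\partial\log L}=-\bar\chi,\qquad \frac{\partial\bar\chi}{\partial L}=\kappa e^\xi(1-\bar\chi)^3 .$$

Let $\vartheta$ lie on the segment from $\vartheta_\star$ to $\vartheta_\sharp$, and let $L\le C$. Then $e^\xi\le e^{C(1+|Z|+|Q|)}$, so $e^\xi$ and $\bar\chi$ are Lipschitz in $(\vartheta,L)$ with an integrable constant. For large $C$, the event $\Omega=\{T=1,\ |Z|+|Q|\le C\}$ has positive probability. On it, $\xi$ is bounded and $\Psi_k(T)=h_k$. Thus both $\mathbb E[\Psi_k(T)e^\xi]$ and $\mathbb E[\Psi_k(T)e^\xi(1-\bar\chi)]$ lie in $[ch_k,Ch_k]$.

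Let $\epsilon\ge0$ be the smallest number with $\lambda_\star\le e^\epsilon\lambda_\sharp$. By Proposition 1, $\epsilon\le C$. For $0\le t\le\epsilon$, the preceding bounds give
$$\frac{\rm d}{{\rm d}t}\log\mathbb E\big[\Psi_k(T)\exp\xi(\vartheta_\sharp,e^t\Lambda_\sharp(T))\big]\ge-1+c .$$
Since $\Lambda_\star\le e^\epsilon\Lambda_\sharp$ and $\xi$ decreases in $L$, we get $\log s_k^\star\ge\log s_k^\sharp-(1-c)\epsilon-C\delta$. By (2),
$$\lambda_\star\le\bar\lambda\le e^{(1-c)\epsilon+C\delta}\lambda_\sharp .$$
Minimality of $\epsilon$ gives $\epsilon\le C\delta$. Hence $\Lambda_\sharp\ge\bar\Lambda-C\delta$.

Subtract the two versions of (6). The Lipschitz bounds give
$$C\delta\ge\mathbb E\big[\bar\chi(\vartheta_\star,\Lambda_\sharp(T))-\bar\chi(\vartheta_\star,\Lambda_\star(T))\big]\ge\mathbb E\big[\bar\chi(\vartheta_\star,\bar\Lambda(T))-\bar\chi(\vartheta_\star,\Lambda_\star(T))\big]-C\delta .$$
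The last integrand is nonnegative, and on $\Omega$ it is at least $c\Gamma$. Therefore $\Gamma\le C\delta$. ∎

### C.3 Proof of Corollary 1

In this proof all constants are independent of $\eta\ge1$. By Proposition 1, both surrogate solutions satisfy
$$\mathbb E\big[(1+|Z|)\,|e^\xi-1|\big]\le C\|\xi\|\le C/\eta .$$
Hence $s_k^\sharp/s_k^\star=1+O(1/\eta)$, and (2) gives $\lambda_\sharp=\bar\lambda+O(1/\eta)$. Put $z(t)=-\mathbb E[Z\mathbf 1[T\ge t]]>0$. The first equation of (5) gives
$$\eta(w_\sharp-w_\star)=\int_0^1z(t)\{\bar\lambda(t)-\lambda_\star(t)\}\,{\rm d}t+O(1/\eta).$$

By Lemma 3 and $\liminf B_n>0$, there is $\gamma_0>0$, independent of $\eta$, such that $\int(\bar\lambda-\lambda_\star)\ge\gamma_0$ for large $n$. Since $0\le\bar\lambda-\lambda_\star\le C$, this difference is at least $\gamma_0/2$ on a set of measure at least $\gamma_0/(2C)$. As $z>0$, its integral over all such sets has a positive lower bound. Hence $\liminf(w_\sharp-w_\star)>0$ for large $\eta$, and Theorem 1 completes the proof. ∎
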